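# CLIP, THEN COMPARE: AN ELEMENTARY PROOF OF THE VERIFIED LEAF-MASS GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior lineage sampling chooses sequences to assay by counting how often they are leaves of a sampled optimal tree. EGRET's verified leaf-mass guarantee bounds the regret of this choice by the least posterior leaf mass that an admissible pool leaves out, plus a sampling error. We give a short proof from first principles under the original assumptions: a fixed niche, utilities in $[0,1]$, exactly optimized trees with two to $K$ leaves, a fully assayed pool, and $S$ independent posterior draws. The proof clips the number of missed leaves at one for the selected pool, but not for the benchmark pool. The bound $e^u\le1+u+u^2$ for $|u|\le 1$ then suffices, so neither Hoeffding's inequality nor uniform convergence is needed. For $n$ admissible pools and confidence $1-\delta$, the sampling error also improves from $K\sqrt{2\log(2n/\delta)/S}$ to $2\sqrt{K\log(n/\delta)/S}$.

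## 1 INTRODUCTION

A protein-engineering campaign can measure only part of its library before deciding which variants to build. EGRET (Anonymous, 2027) draws landscapes from a posterior, finds the best mutation tree for each, and assays sequences that often occur as leaves. It then commits to a tree using measured values alone. Its main guarantee, Proposition C.2, bounds the regret of this procedure for a fixed niche, utilities in $[0,1]$, and independent posterior draws.

The original proof estimates the leaf mass of every admissible pool and only afterwards passes to regret. It therefore needs a two-sided deviation bound, uniform over pools, which it obtains from Hoeffding's inequality. This controls more than the conclusion requires. Missing all $K$ leaves of the optimal tree counts $K$ times toward leaf mass, but costs at most one unit of regret.

We use this observation before estimating any probability. We compare *whether* a candidate pool misses a leaf with *how many* leaves the benchmark pool misses. The difference lies in $[-1,K]$. For a poor candidate its mean is negative, which forces its second moment to be at most $K$. One application of Markov's inequality then shows that the candidate is rarely selected.

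**Contributions.** ① **An elementary proof.** We prove Proposition C.2 in full, without invoking a concentration theorem or any lemma of the source. ② **A sharper guarantee.** Under the same assumptions, the sampling error grows as $\sqrt K$ instead of $K$. For completeness, Appendix A also proves the source's other proposition, on mean planning.

## 2 RELATED WORK

**Selection from a finite family.** The closest work is Anonymous (2027), whose deterministic certificate comparison we retain. Its probabilistic step is the standard two-sided analysis of empirical risk minimization, as in Hanneke & Moran (2026, Section 4). The shortest alternative we know compares each candidate directly with an optimal one. This is classical in sample average approximation (Kleywegt et al., 2002); see also Høgsgaard et al. (2026, Lemma 4). Combined with the inequality of Hoeffding (1963), it recovers the source's bound. We keep the direct comparison and change the quantity compared, which removes the need for that inequality.

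**Clipping and second moments.** The individual devices are known. Risk bounds for clipped empirical minimizers appear in Steinwart et al. (2006). Taking the expectation of $(K-X)(X+1)\ge0$ is the argument behind the variance bound of Bhatia & Davis (2000). Bounding the exponential by a quadratic is the usual route to Bernstein-type estimates, as in Beygelzimer et al. (2011). Our contribution is to combine them so that the leaf-mass guarantee, including its constant, follows from a few lines of algebra.

## 3 PROBLEM FORMULATION

**Trees and landscapes.** Fix a niche $C$ of $M$ conditions, a finite set $\mathcal X$ of reachable sequences, and a finite nonempty family $\mathcal T$ of feasible trees. Each tree has a leaf set $\partial T\subseteq\mathcal X$ with $2\le|\partial T|\le K$. The landscape $F:\mathcal X\times C\to[0,1]$ follows the posterior, and all probabilities are conditional on the assays already made. The value of a tree is

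$$
V(T):=\frac1M\sum_{c\in C}\max_{x\in\partial T}F(x,c). \tag{1}
$$

With fixed tie-breaking, let $T^\star=T^\star(F)$ maximize $V$, and let $x_c^\star$ be its best leaf in condition $c$.

**Pool selection.** Put $\pi(x):=\Pr\{x\in\partial T^\star\}$. Given independent posterior draws $F_1,\dots,F_S$, let $\widehat\pi(x)$ be the fraction of draws with $x\in\partial T^\star(F_s)$. Let $\mathfrak Q$ be a fixed family of $n\ge1$ admissible pools, each a $b$-element subset of $\mathcal X$. The benchmark pool and the selected pool are

$$
Q^\star\in\arg\max_{Q\in\mathfrak Q}\sum_{x\in Q}\pi(x),\qquad
\widehat Q\in\arg\max_{Q\in\mathfrak Q}\sum_{x\in Q}\widehat\pi(x). \tag{2}
$$

The missed leaf mass and the miss probability of a pool are

$$
m(Q):=\sum_{x\notin Q}\pi(x),\qquad p(Q):=\Pr\{\partial T^\star\not\subseteq Q\}.
$$

**Verified commitment.** Suppose all of $Q\times C$ is assayed. The certificate $\underline V_Q(T)$ is Eq. 1 with every unmeasured utility replaced by zero, so $\underline V_Q\le V$. The committed tree $\widehat T_Q$ maximizes $\underline V_Q$ over $\mathcal T$, and its posterior regret is

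$$
\mathcal R(Q):=\mathbb E\big[V(T^\star)-V(\widehat T_Q)\big]. \tag{3}
$$

The functions $m$, $p$ and $\mathcal R$ are deterministic. Their values at $\widehat Q$ are random only through the $S$ draws.

## 4 METHODOLOGY

**One-sided clipping.** Define the number of missed leaves and its clipped version by

$$
L(Q):=|\partial T^\star\setminus Q|,\qquad I(Q):=\min\{1,L(Q)\}.
$$

Then $\mathbb EL(Q)=m(Q)$ and $\mathbb EI(Q)=p(Q)$. A subscript $s$ will mean evaluation at $F_s$. Since $\sum_sL_s(Q)=S\sum_{x\notin Q}\widehat\pi(x)$, the selected pool minimizes $\sum_sL_s(Q)$. Hence

$$
\sum_{s=1}^S I_s(\widehat Q)\le\sum_{s=1}^S L_s(\widehat Q)\le\sum_{s=1}^S L_s(Q^\star). \tag{4}
$$

The proof uses only the two ends of this chain. The selection rule itself is unchanged.

## 5 THEORETICAL FOUNDATION

### 5.1 The Leaf-Mass Guarantee

**Proposition 5.1 (Verified leaf-mass guarantee, sharpened).** *In the setting of Section 3, every $Q\in\mathfrak Q$ satisfies*

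$$
\mathcal R(Q)\le\frac1M\sum_{c\in C}\Pr\{x_c^\star\notin Q\}\le p(Q)\le\min\{1,m(Q)\}. \tag{5}
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the $S$ draws,*

$$
\mathcal R(\widehat Q)\le p(\widehat Q)\le\min\left\{1,\ m(Q^\star)+2\sqrt{\frac{K\log(n/\delta)}{S}}\right\}. \tag{6}
$$

*No independence among the leaves of a tree is assumed.*

Equation 5 contains the first assertion of Proposition C.2 (Eq. 38 of the source). Its second assertion (Eq. 39) has the error term $2K\sqrt{\log(2n/\delta)/(2S)}$. This is at least the term in Eq. 6, because $2K^2\ge4K$ for $K\ge2$. Thus Proposition 5.1 implies the original result for all parameter values.

*Proof.* We have $V(\widehat T_Q)\ge\underline V_Q(\widehat T_Q)\ge\underline V_Q(T^\star)$. In passing from $V(T^\star)$ to $\underline V_Q(T^\star)$, the maximum for condition $c$ is unchanged if $x_c^\star\in Q$, and drops by at most one otherwise. Therefore

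$$
V(T^\star)-V(\widehat T_Q)\le\frac1M\sum_{c\in C}\mathbf 1\{x_c^\star\notin Q\}\le I(Q). \tag{7}
$$

Taking expectations and using $I(Q)=\min\{1,L(Q)\}$ gives Eq. 5.

For Eq. 6, put $\varepsilon:=2\sqrt{K\log(n/\delta)/S}$. Fix a pool $Q$ with $\Delta:=p(Q)-m(Q^\star)>\varepsilon$, and note that $\Delta\le1$. The variables

$$
X_s:=L_s(Q^\star)-I_s(Q)
$$

are independent and identically distributed, lie in $[-1,K]$, and have mean $-\Delta$. Expanding $(K-X_s)(X_s+1)\ge0$ gives

$$
\mathbb EX_s^2\le K-(K-1)\Delta\le K. \tag{8}
$$

Set $t:=\Delta/(2K)$, so that $|tX_s|\le1$. For $|u|\le1$ we have $e^u\le1+u+u^2$, since $\sum_{j\ge2}1/j!<1$. By Eq. 4, the event $\widehat Q=Q$ forces $\sum_sX_s\ge0$. Markov's inequality and independence now give

$$
\Pr\{\widehat Q=Q\}\le\big(\mathbb Ee^{tX_1}\big)^S\le(1-t\Delta+t^2K)^S=\Big(1-\frac{\Delta^2}{4K}\Big)^S\le e^{-S\varepsilon^2/(4K)}=\frac\delta n. \tag{9}
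$$

There are at most $n$ such pools, so $p(\widehat Q)\le m(Q^\star)+\varepsilon$ with probability at least $1-\delta$. Together with Eq. 5, this proves Eq. 6. □

### 5.2 Further Guarantees

**Approximate tree optimization.** The source's extension to inexact solvers also carries over. Suppose a solver maps each landscape to a feasible tree $T'$ within $\epsilon_{\rm opt}$ of the best value. Suppose also that the committed tree $\widehat T'_Q$ is within $\epsilon_{\rm opt}$ of the best certificate. Define $\pi,\widehat\pi,m,p,L,I$ and both pools using $T'$ in place of $T^\star$. Then

$$
V(\widehat T'_Q)\ge\underline V_Q(T')-\epsilon_{\rm opt}\ge V(T')-I(Q)-\epsilon_{\rm opt}\ge V(T^\star)-I(Q)-2\epsilon_{\rm opt}.
$$

Equations 4, 8 and 9 never used the optimality of the sampled trees. With probability at least $1-\delta$, the regret is therefore at most $\min\{1,m(Q^\star)+\varepsilon+2\epsilon_{\rm opt}\}$.

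**Unclipped leaf mass.** The source's proof also bounds $m(\widehat Q)$ along the way. Neither inequality of its proposition needs this bound, but Hoeffding's convexity argument recovers it as follows. For a pool with $d:=(m(Q)-m(Q^\star))/K>0$, the variables $Y_s:=(L_s(Q^\star)-L_s(Q))/K$ lie in $[-1,1]$ and have mean $-d$. Bounding $e^{ty}$ by its chord on $[-1,1]$ gives

$$
\Pr\{\widehat Q=Q\}\le\inf_{t>0}\left(\frac{(1-d)e^t+(1+d)e^{-t}}2\right)^S=(1-d^2)^{S/2}\le e^{-Sd^2/2}.
$$

Summing over pools shows that $m(\widehat Q)\le m(Q^\star)+K\sqrt{2\log(n/\delta)/S}$ with probability at least $1-\delta$.

**Consequences for the number of draws.** By Eq. 6, a sampling error of at most $\gamma$ is guaranteed once $S\ge4K\gamma^{-2}\log(n/\delta)$. The source's sufficient condition is $S\ge2K^2\gamma^{-2}\log(2n/\delta)$.

## 6 FURTHER DISCUSSION

**What the argument removes.** The proof needs no uniform deviation event, no lower-tail estimate, and no sharp bound on a moment generating function. If Hoeffding's inequality is taken for granted, the classical direct comparison is about as short on the page. Ours is complete at that length, and its conclusion is stronger.

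Clipping is what permits the crude estimate. Applied to unclipped differences with the second-moment bound $K^2$, the quadratic estimate gives the exponent $S\Delta^2/(4K^2)$, only half of what the source's constant requires. Equation 8 replaces $K^2$ by $K$, which repays that factor as soon as $K\ge2$.

**Limitations.** Like the original, the guarantee concerns a fixed niche and unsmoothed leaf frequencies. It assumes that the draws have the same $[0,1]$-valued law as the true landscape, so it does not cover a misspecified working posterior. The $\sqrt K$ rate is proved for regret and miss probability, not for $m(\widehat Q)$. We make no claim that the constant is optimal.

## REFERENCES

Anonymous. EGRET: Exploring generalist and specialist repertoires via posterior lineage sampling over epistatic trees. Submission to ICLR 2027.

Alina Beygelzimer, John Langford, Lihong Li, Lev Reyzin, and Robert E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011. arXiv:1002.4058.

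Rajendra Bhatia and Chandler Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

Steve Hanneke and Shay Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Mikael Møller Høgsgaard, Patrick Rebeschini, and Tobias Wegel. Reconciling universal and uniform learning with Q-aggregation. arXiv:2609.05041, 2026.

Anton J. Kleywegt, Alexander Shapiro, and Tito Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12(2):479–502, 2002.

Ingo Steinwart, Don Hush, and Clint Scovel. An oracle inequality for clipped regularized risk minimizers. In *Advances in Neural Information Processing Systems 19*, 2006.

## A MEAN-PLANNING SEPARATION

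**A smaller instance.** The source's Proposition C.1 is independent of the leaf-mass guarantee. We prove it with three-edge trees in place of four-edge trees. The design of the instance and the probability calculations otherwise follow the source, and we claim no further simplification here.

**Proposition A.1 (Mode recovery and failure of mean planning).** *Let $q\ge2$, let $H$ be a continuous distribution function on $[0,1]$ with mean $\mu$, and let $a\in(\mu,1)$ satisfy $H(a)<1$. Put $\alpha:=(1-H(a)^q)/q$. There is an instance with $M=K=2$, a posterior, and feasible trees $T_0,\dots,T_q$ such that $T_0$ is the unique optimum of the posterior-mean landscape, while*

$$
\Pr\{T^\star=T_0\}=H(a)^q,\qquad\Pr\{T^\star=T_i\}=\alpha\quad(1\le i\le q),
$$

$$
\mathbb E[V(T^\star)-V(T_0)]=\int_a^1\big(1-H(y)^q\big)\,dy>0.
$$

*If $D_S$ counts the trees among $T_1,\dots,T_q$ that are optimal in at least one of $S$ independent draws, then*

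$$
\mathbb ED_S=q\big[1-(1-\alpha)^S\big],\qquad
\Pr\{D_S=q\}=\sum_{j=0}^q(-1)^j\binom qj(1-j\alpha)^S\ge1-qe^{-\alpha S}.
$$

*In particular, for $\delta\in(0,1)$, all $q$ trees appear with probability at least $1-\delta$ once $S\ge\alpha^{-1}\log(q/\delta)$.*

*Proof.* Allow one substitution per edge and at most three edges per tree. For $0\le i\le q$, take substitutions $g_i,u_i,v_i$, all at distinct sites. The library consists of the scaffold and the mutants $\{g_i\}$, $\{g_i,u_i\}$ and $\{g_i,v_i\}$. The tree $T_i$ runs from the scaffold to $\{g_i\}$ and then branches to the two double mutants.

Let $U_0=a$, and draw $U_1,\dots,U_q$ independently from $H$. Give the double mutants of $T_i$ the utility vectors $(U_i,0)$ and $(0,U_i)$, and give all other sequences utility zero. Then $V(T_i)=U_i$.

If both leaves of a feasible tree are double mutants, their paths must have length two and share the first edge. The leaves then share a substitution, so the tree is some $T_i$. Every other feasible tree has value at most $\frac12\max_iU_i$. As $\max_iU_i\ge a>0$, the optimal trees are exactly the $T_i$ with $U_i$ maximal. In the mean landscape, $U_1,\dots,U_q$ are replaced by $\mu<a$, so $T_0$ is the unique optimum.

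Ties have probability zero by continuity. Thus $T_0$ wins with probability $H(a)^q$, and symmetry divides the remaining probability equally. The loss of $T_0$ is $(\max_{i\ge1}U_i-a)_+$. Integrating its tail gives the stated integral, which is positive because $H$ is continuous and $H(a)<1$.

Finally, any specified $j$ of the trees $T_1,\dots,T_q$ are absent from all draws with probability $(1-j\alpha)^S$. The case $j=1$ gives $\mathbb ED_S$ by linearity and the lower bound by a union bound. Inclusion–exclusion gives the exact formula. □
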